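# GLOBAL BEHAVIOR AND WORST-CASE COMPLEXITY OF THE SQUARED SMOOTHING NEWTON METHOD FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the squared smoothing Newton method of Sun, Sun and Qi describes the accumulation points of the iterates but does not show that any exist. We analyze the unmodified method from an arbitrary starting point, for semidefinite programs with linearly independent constraints and for monotone linear semidefinite complementarity problems. The residual after $k$ iterations is $O(k^{-1/3})$ if the problem is primal-dual feasible, and $O(k^{-1/2})$ if it has a complementary solution. Under strict feasibility the iterates are bounded. If the residual of a semidefinite program does not tend to zero, the normalized iterates form an asymptotic certificate of infeasibility. The iteration bound for solvable problems is attained, up to a constant and along a sequence of tolerances, by linear programs in four variables with large solutions. For nonlinear monotone problems the method can diverge.

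**Key words.** Smoothing Newton method, semidefinite programming, complementarity problem, iteration complexity, infeasibility detection.

**AMS subject classifications.** 65K05, 90C22, 90C33, 90C60.

## 1. Introduction

**1.1. Motivation.** Let $\mathcal S$ be a space of symmetric block-diagonal matrices of total order $n$, and let $\mathcal L:\mathcal S\times\mathbb R^m\times\mathcal S\to\mathbb R^m\times\mathcal S$ be linear. We seek $W=(X,y,S)$ such that
$$\mathcal L(W)=q,\qquad X\succeq0,\qquad S\succeq0,\qquad X\bullet S=0. \tag{1.1}$$
Our standing assumption is
$$\mathcal L(H,z,T)=0\ \Rightarrow\ H\bullet T\ge0,\qquad\quad \mathcal L(0,z,0)=0\ \Rightarrow\ z=0. \tag{1.2}$$
We call $W$ *feasible* if it satisfies the first three conditions in (1.1), and *strictly feasible* if also $X,S\succ0$.

The optimality system of a semidefinite program (SDP) is the case
$$\mathcal L(W)=(\mathcal AX,\ \mathcal A^*y+S),\qquad q=(b,C), \tag{1.3}$$
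with $\mathcal A:\mathcal S\to\mathbb R^m$ surjective. The semidefinite complementarity problem (SDCP) for a monotone affine map $F$ is the case $m=0$ with the equation $S=F(X)$.

Sun, Sun and Qi [13], extending [12], solve such problems by means of
$$\Phi(\varepsilon,Y):=(\varepsilon^2I+Y^2)^{1/2},\qquad R(\varepsilon,X,S):=\tfrac12\,[X+S-\Phi(\varepsilon,X-S)].$$
With $Z=(\varepsilon,W)$, they apply a damped Newton method to
$$E(Z):=\big(\varepsilon,\ \mathcal L(W)-q,\ R(\varepsilon,X,S)\big)=0,$$
using a line search on $\phi:=\|E\|^2$. They prove that every accumulation point is a solution, and that convergence is quadratic if some accumulation point is regular.

These statements are empty if the iterates escape to infinity, and the merit function does not exclude this. Indeed, for *every* SDP some level set of $\phi$ is unbounded. By separation, either $\mathcal AH=0$ for some nonzero $H\succeq0$, or $T:=-\mathcal A^*z\succ0$ for some $z$. For fixed $\varepsilon$, the map $E$ is then bounded on the ray through $(H,0,0)$ or $(0,z,T)$.

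We therefore ask whether the method, as it stands, solves an SDP from every starting point, and how many iterations it needs. Our answers are as follows.

* If (1.1) has a solution, then $\|E\|\le\zeta$ after $O(\Gamma\zeta^{-2})$ iterations, apart from a term independent of $\zeta$. Here $\Gamma$ measures the dimension, the solution and the starting point. If (1.1) is merely feasible, $O(\zeta^{-3})$ iterations suffice (Theorem 3.4).
* If (1.1) is strictly feasible, the iterates are bounded. If it has a regular solution, they converge to it quadratically from every starting point (Corollary 3.5).
* For any SDP (1.3), either the residual tends to zero or the iterates yield an asymptotic Farkas certificate (Theorem 4.2).
* The product $\Gamma\zeta^{-2}$ cannot be improved as a bound valid for all problems (Theorem 5.1).
* The convergence results fail for nonlinear monotone $F$ (Theorem 6.1).

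The earlier global results known to us either assume more or concern other algorithms. The continuation methods of Chen and Tseng [4] and Kanzow and Nagel [9] confine the iterates to a neighborhood of a path, and need further conditions for boundedness. Convergence under weak solvability assumptions has been obtained by regularizing the equations [8] or by adding proximal terms [5]. The variant in [10] uses a different smoothing function. For the original method, Chan and Sun [3] removed strict complementarity from the local analysis.

As to complexity, Hotta, Inaba and Yoshise [7] gave a bound polynomial in the inverse tolerance for a smoothing method for vector problems. Recently Dai, Diao, Liu and Zhang [6] designed a path-following smoothing method with polynomial iteration complexity under primal and dual strict feasibility. Their bound is better than ours where it applies, and Theorem 5.1 shows that the method of [13] cannot match it. Our residual bounds need no regularization, path neighborhood or interior point.

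The proof rests on an identity for the point $(\hat X,\hat S)$ reached by a full Newton step:
$$4\,\hat X\bullet\hat S=n\tau^2-d^2.$$
Here $\tau$ is the target value of $\varepsilon$, and the same number $d$ controls the linearization error. So a step that the line search cuts short still lowers the duality gap by a definite amount, and weak duality limits how often this can happen.

Two ingredients come from interior-point theory: the scaling of Nesterov and Todd [11], and the comparison with a feasible pair through $X\bullet\bar S+S\bullet\bar X$ (see [14]). Lemma 2.2 is an estimate of self-concordance type. The link between $\Phi$ and the logarithmic barrier is developed in [5, 6].

**1.2. Notation and organization of the paper.** We write $A\bullet B$ for the trace inner product, $\|\cdot\|$ for Frobenius and Euclidean norms, $J$ for a Jacobian, and $\partial_B$ for the B-subdifferential. The notation $a\lesssim b$ means that $a\le cb$ for a constant $c$ depending only on the parameters $\bar\varepsilon,\eta,\delta,\sigma$ of the algorithm.

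In §2 we study the linearization of $R$. The main theorem is proved in §3 and applied to the SDP in §4. The lower bound is in §5, the nonlinear example in §6, and closing remarks in §7.

## 2. Linearization of the squared smoothing function

Fix $(\varepsilon,X,S)$ with $\varepsilon>0$, and put
$$U:=X-R(\varepsilon,X,S),\qquad V:=S-R(\varepsilon,X,S),\qquad D:=2U/\varepsilon.$$
With $Y=X-S$ we have $U=\frac12[\Phi(\varepsilon,Y)+Y]$ and $V=\frac12[\Phi(\varepsilon,Y)-Y]$. Hence
$$U\succ0,\qquad V\succ0,\qquad UV=\tfrac14\varepsilon^2I. \tag{2.1}$$
Since $R$ is positively homogeneous of degree one, its first-order Taylor approximation at $(\varepsilon,X,S)$, evaluated at a point $(\varepsilon',X',S')$, equals
$$\hat R:=JR(\varepsilon,X,S)(\varepsilon',X',S').$$

**LEMMA 2.1.** *There is a matrix $K\in\mathcal S$, depending linearly on $(\varepsilon',X',S')$ and vanishing at $(\varepsilon',X',S')=(\varepsilon,X,S)$, such that*
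$$X'-\hat R=\tfrac12D^{1/2}(\varepsilon'I+K)D^{1/2},\qquad S'-\hat R=\tfrac12D^{-1/2}(\varepsilon'I-K)D^{-1/2}. \tag{2.2}$$
*In particular,*
$$4\,(X'-\hat R)\bullet(S'-\hat R)=n\varepsilon'^2-\|K\|^2. \tag{2.3}$$

*Proof.* The derivatives of $U$ and $V$ in the direction $(\varepsilon',X',S')$ are $U'=X'-\hat R$ and $V'=S'-\hat R$. Differentiating $V=\frac14\varepsilon^2U^{-1}$ gives
$$V'=\varepsilon'D^{-1}-D^{-1}U'D^{-1}.$$
Thus (2.2) holds with $K:=2D^{-1/2}U'D^{-1/2}-\varepsilon'I$. In the direction $(\varepsilon,X,S)$, homogeneity gives $U'=U$, so $K=0$. □

The next bound does not involve $D$, which may be arbitrarily ill-conditioned.

**LEMMA 2.2.** *If $\varepsilon'>0$ and $\|K\|\le\varepsilon'$, then*
$$\|R(\varepsilon',X',S')-\hat R\|\le\frac{\|K\|^2}{2\varepsilon'}.$$

*Proof.* Let $R':=R(\varepsilon',X',S')$. By (2.1) at the point $(\varepsilon',X',S')$, there is $B\succ0$ with
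$$X'-R'=\tfrac12\varepsilon'D^{1/2}BD^{1/2},\qquad S'-R'=\tfrac12\varepsilon'D^{-1/2}B^{-1}D^{-1/2}.$$
Subtracting (2.2) gives two expressions for $\hat R-R'$. Taking their inner product, we obtain
$$\|\hat R-R'\|^2=\tfrac14\varepsilon'^2\,(B-I-K/\varepsilon')\bullet(B^{-1}-I+K/\varepsilon').$$
Choose an orthonormal basis in which $K/\varepsilon'=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$, so that $|\kappa_i|\le1$. The Cauchy–Schwarz inequality gives $B_{ii}(B^{-1})_{ii}\ge1$. The inner product on the right is therefore
$$\sum_i\big[2-\kappa_i^2-(1-\kappa_i)B_{ii}-(1+\kappa_i)(B^{-1})_{ii}\big]\le\sum_i\Big(1-\sqrt{1-\kappa_i^2}\Big)^2\le\sum_i\kappa_i^4\le\frac{\|K\|^4}{\varepsilon'^4}.\qquad\square$$

For $1\times1$ blocks we shall use exact formulas. Eliminating $K$ from (2.2) gives
$$\hat R=\frac{D^{-1}X'+DS'-\varepsilon'}{D+D^{-1}}. \tag{2.4}$$
Let $\varepsilon'>0$, and let $D'$ be the value of $D$ at $(\varepsilon',X',S')$. Substituting $X'=R'+\varepsilon'D'/2$ and $S'=R'+\varepsilon'/(2D')$ in (2.4) gives
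$$\hat R-R'=\frac{\varepsilon'(D'-D)^2}{2D'(1+D^2)}\ge0. \tag{2.5}$$

## 3. The squared smoothing Newton method

Fix $\bar\varepsilon>0$, $\eta,\delta\in(0,1)$ and $\sigma\in(0,1/2)$ with $\eta\bar\varepsilon<1$. Put
$$\gamma:=\eta\bar\varepsilon,\qquad\omega:=\sigma(1-\gamma),\qquad c_0:=1-\gamma-2\omega>0.$$
The following is Algorithm 4.1 of [13]. For the affine SDCP, the choice $S^0=F(X^0)$ reproduces the iteration of [13, §6].

**ALGORITHM 3.1.**

*Step 0.* Choose any $W^0$. Set $Z^0:=(\bar\varepsilon,W^0)$ and $k:=0$.

*Step 1.* Set $\tau_k:=\gamma\min\{1,\phi(Z^k)\}$ and solve $E(Z^k)+JE(Z^k)\Delta Z^k=(\tau_k,0,0)$.

*Step 2.* Let $t_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ with
$$\phi(Z^k+t\Delta Z^k)\le(1-2\omega t)\,\phi(Z^k). \tag{3.1}$$

*Step 3.* Set $Z^{k+1}:=Z^k+t_k\Delta Z^k$, increase $k$ by one, and return to Step 1.

Write $Z^k=(\varepsilon_k,W^k)$ and $r_k:=\|E(Z^k)\|$. Let $R^k,U^k,V^k$ be the matrices of §2 at $Z^k$. The *Newton point* $\hat Z^k:=Z^k+\Delta Z^k=(\tau_k,\hat W^k)$ satisfies $\mathcal L(\hat W^k)=q$ and $\hat R=0$. Let $d_k$ be the norm of its matrix $K$. By (2.3),
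$$4\,\hat X^k\bullet\hat S^k=n\tau_k^2-d_k^2. \tag{3.2}$$

**LEMMA 3.2.** *Algorithm 3.1 generates an infinite sequence with $0<\tau_k\le\varepsilon_{k+1}\le\varepsilon_k$. Moreover, reading $1/0$ as $\infty$,*
$$t_k\ge\delta\min\Big\{\frac12,\ \frac{\varepsilon_k}{2d_k},\ \frac{c_0\varepsilon_kr_k}{d_k^2}\Big\}. \tag{3.3}$$

*Proof.* Assume $\varepsilon_k\ge\tau_k>0$, which holds for $k=0$. If $(\varepsilon',H,z,T)$ lies in the kernel of $JE(Z^k)$, then $\varepsilon'=0$, and (1.2) and (2.3) give $0\le4H\bullet T=-\|K\|^2$. Hence $H=T=0$ by (2.2), and then $z=0$. So Step 1 is well defined.

Let $t>0$ be at most the minimum in (3.3). At the point $(1-t)Z^k+t\hat Z^k$ we have
$$\hat R=(1-t)R^k,\qquad\|K\|=td_k\le\varepsilon_k/2\le\varepsilon'.$$
Since $\tau_k\le\gamma r_k$, Lemma 2.2 gives
$$\|E(Z^k+t\Delta Z^k)\|\le(1-t)r_k+t\gamma r_k+t^2d_k^2/\varepsilon_k\le(1-2\omega t)r_k.$$
This implies (3.1) and proves (3.3). Finally, $\varepsilon_{k+1}=(1-t_k)\varepsilon_k+t_k\tau_k$ lies in $[\tau_k,\varepsilon_k]$, and $0<\tau_{k+1}\le\tau_k$. This completes the induction. □

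We now introduce a second potential, which is affine in $Z$. Let $\bar W$ be any point with $\mathcal L(\bar W)=q$, and define
$$\ell(W):=X\bullet\bar S+S\bullet\bar X-\bar X\bullet\bar S,$$
$$\lambda:=\max\{n\gamma/4,\ \ell(W^0)/\bar\varepsilon\},\qquad h_k:=\lambda\varepsilon_k-\ell(W^k).$$
For an SDP, $\ell(W)$ is the duality gap whenever $\mathcal L(W)=q$.

**LEMMA 3.3.** *For all $k$,*
$$h_k\ge0\qquad\text{and}\qquad h_{k+1}\ge(1-t_k)h_k+\tfrac14t_kd_k^2. \tag{3.4}$$
*Furthermore,*
$$h_k+U^k\bullet\bar S+V^k\bullet\bar X\le(\lambda+\|\bar X+\bar S\|)\,r_k+\bar X\bullet\bar S. \tag{3.5}$$

*Proof.* By (1.2), $(\hat X^k-\bar X)\bullet(\hat S^k-\bar S)\ge0$, that is, $\ell(\hat W^k)\le\hat X^k\bullet\hat S^k$. Since $\tau_k\le\gamma$, (3.2) yields
$$\lambda\tau_k-\ell(\hat W^k)\ge d_k^2/4.$$
As $Z^{k+1}=(1-t_k)Z^k+t_k\hat Z^k$, the recursion in (3.4) follows. We have $h_0\ge0$ by the choice of $\lambda$, so every $h_k$ is nonnegative. For (3.5), substitute $X^k=U^k+R^k$ and $S^k=V^k+R^k$ in $\ell(W^k)$, and use $\varepsilon_k\le r_k$ and $\|R^k\|\le r_k$. □

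**THEOREM 3.4.** *Assume (1.2), and let $\bar W$ be any feasible point of (1.1). For an arbitrary starting point $W^0$, put*
$$\Gamma:=n+\|\bar X+\bar S\|+\max\{0,\ X^0\bullet\bar S+S^0\bullet\bar X\},\qquad\nu:=\bar X\bullet\bar S.$$

(a) *For every $\zeta\in(0,1]$,*
$$\#\{k:r_k>\zeta\}\ \lesssim\ \Gamma\zeta^{-2}+\nu\zeta^{-3}+\Gamma\ln(2+r_0)+r_0. \tag{3.6}$$
*Thus $r_k=O(k^{-1/3})$. If (1.1) has a solution, then $r_k=O(k^{-1/2})$.*

(b) *If (1.1) is strictly feasible, then $\{W^k\}$ is bounded and its distance to the solution set tends to zero.*

*Proof.* (a) The sequence $\{r_k\}$ is decreasing. Fix $r>0$, and let $I$ be a finite set of consecutive indices with $r/2<r_k\le r$. Applying (3.1) at all indices of $I$ except the last gives
$$\sum_{k\in I}t_k\le1+\frac{\ln4}{2\omega}\lesssim1.$$
Since $\bar X,\bar S\succeq0$, (3.5) shows that $h_k\lesssim\Gamma r+\nu$ for all $k\ge\min I$. Summing (3.4), we obtain
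$$\sum_{k\in I}t_kd_k^2\le4\sum_{k\in I}(h_{k+1}-h_k+t_kh_k)\lesssim\Gamma r+\nu.$$
By the Cauchy–Schwarz inequality, these two estimates imply
$$\sum_{k\in I}t_kd_k\lesssim\sqrt{\Gamma r+\nu}\le r+\Gamma+\nu/r.$$

By (3.3), each $k\in I$ satisfies at least one of
$$t_k\ge\delta/2,\qquad t_kd_k\ge\delta\varepsilon_k/2,\qquad t_kd_k^2\ge\delta c_0\varepsilon_kr/2.$$
Also $\varepsilon_k\ge\tau_k\ge\gamma\min\{1,r^2/4\}$. Counting the three kinds of indices with the three sums gives
$$|I|\lesssim(1+r^{-2})(r+\Gamma+\nu/r).$$
In particular, only finitely many $k$ satisfy $r/2<r_k\le r$. Now sum over $r=2^j\zeta$ with $j\ge1$ and $r<2r_0$. The constant term $\Gamma$ occurs at most $1+\log_2(1+r_0/\zeta)$ times, and the other terms form geometric series. This proves (3.6). If a solution exists, take it as $\bar W$, so that $\nu=0$.

(b) Take $\bar X,\bar S\succ0$. By (3.4) and (3.5), the positive definite matrices $U^k,V^k$ are bounded. Hence so are $X^k,S^k$. Since $\mathcal L(W^k)$ is bounded, (1.2) shows that $y^k$ is bounded too. By (a), every accumulation point solves (1.1). □

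We can now remove the accumulation point from the hypotheses of the local theory. We use two results of [13]. First, $E$ is strongly semismooth [13, Theorem 2.5]. Second, suppose that $JE$ is nonsingular whenever $\varepsilon>0$, as it is here. If all elements of $\partial_BE$ are nonsingular at an accumulation point of $\{Z^k\}$, then the whole sequence converges to that point quadratically [13, Theorem 4.2].

**COROLLARY 3.5.** *Assume (1.2). Suppose that (1.1) has a solution $W^*$ such that all elements of $\partial_BE(Z^*)$ are nonsingular, where $Z^*=(0,W^*)$. Then, from every starting point, $Z^k\to Z^*$ and*
$$\|Z^{k+1}-Z^*\|=O(\|Z^k-Z^*\|^2).$$

*Proof.* Semismoothness and nonsingularity imply that $Z^*$ is an isolated zero of $E$. By (1.2), any two solutions satisfy $X^1\bullet S^2=X^2\bullet S^1=0$. So the solution set is convex, and it equals $\{W^*\}$. By Theorem 3.4(b) and the results just quoted, it remains to prove strict feasibility.

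Let $\mathcal M$ be the projection of $\ker\mathcal L$ onto $\mathcal S\times\mathcal S$. By (1.2), $\dim\mathcal M\ge\dim\mathcal S$, and the map $(H',T')\mapsto H'+T'$ is injective on $\mathcal M$. Hence this map is onto $\mathcal S$.

If strict feasibility fails, separation gives $H,T\succeq0$, not both zero, with
$$T\bullet X^*+H\bullet S^*=0,\qquad T\bullet H'+H\bullet T'=0\quad\forall\,(H',T')\in\mathcal M.$$
Choose $(H',T')\in\mathcal M$ with $H'+T'=H+T$. Then
$$-\|H-H'\|^2=(H-H')\bullet(T-T')=H\bullet T+H'\bullet T'\ge0.$$
Thus $(H,T)\in\mathcal M$, and so $H\bullet T=0$. The pairs $(X^*+sH,S^*+sT)$, $s\ge0$, then give a ray of solutions, which is a contradiction. □

## 4. Application to the SDP

In this section $\mathcal L$ and $q$ are given by (1.3). Theorem 3.4(a) applies whenever the primal and dual programs are both feasible, even if there is a duality gap or an optimal value is not attained. The hypothesis of Corollary 3.5 holds at a strictly complementary nondegenerate solution [13, Proposition 5.3]. More generally, it holds under primal and dual constraint nondegeneracy [3].

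The objective values converge without any assumption that the iterates are bounded.

**THEOREM 4.1.** *Suppose that (1.1) has a solution $W^*$, and let $v^*:=C\bullet X^*=b^Ty^*$. Then, from every starting point,*
$$|C\bullet X^k-v^*|+|b^Ty^k-v^*|=O(r_k)=O(k^{-1/2}).$$

*Proof.* Take $\bar W=W^*$ in (3.5). The nonnegative numbers $U^k\bullet S^*$ and $V^k\bullet X^*$ are $O(r_k)$. Hence so are $|X^k\bullet S^*|$ and $|S^k\bullet X^*|$. The result follows from
$$C\bullet X^k-v^*=X^k\bullet S^*+(y^*)^T(\mathcal AX^k-b),$$
$$b^Ty^k-v^*=-S^k\bullet X^*+X^*\bullet(\mathcal A^*y^k+S^k-C).\qquad\square$$

The next theorem makes no feasibility assumption.

**THEOREM 4.2.** *Suppose that $r_k$ does not tend to zero. Then $\beta_k:=b^Ty^k-C\bullet U^k$ is positive for large $k$, and $(\tilde X^k,\tilde y^k,\tilde S^k):=(U^k,y^k,V^k)/\beta_k$ satisfies*
$$\tilde X^k,\tilde S^k\succ0,\qquad b^T\tilde y^k-C\bullet\tilde X^k=1,\qquad\|\mathcal A\tilde X^k\|+\|\mathcal A^*\tilde y^k+\tilde S^k\|=O(1/k). \tag{4.1}$$

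*Proof.* Both $r_k$ and $\varepsilon_k\ge\tau_k$ are bounded away from zero, and (3.1) gives $\sum_kt_k<\infty$. Choose $k_0$ with $\sum_{k\ge k_0}t_k<\delta/2$. For $k\ge k_0$, (3.3) implies that $t_kd_k\ge\delta\varepsilon_k/2$ or $t_kd_k^2\ge\delta c_0\varepsilon_kr_k$. In both cases $t_kd_k^2\ge c$ for some $c>0$ independent of $k$.

Take $\bar W=(\bar X,0,C)$ with $\mathcal A\bar X=b$. Since $\prod_{k\ge k_0}(1-t_k)\ge1/2$, (3.4) gives $h_k\ge c(k-k_0)/8$. On the other hand,
$$\ell(W^k)=C\bullet X^k-b^Ty^k+\bar X\bullet(\mathcal A^*y^k+S^k-C),$$
so $\beta_k=h_k+O(1)$. Finally, $\mathcal L(U^k,y^k,V^k)=q+O(r_k)$ is bounded. Dividing by $\beta_k$ proves (4.1). □

A sequence satisfying (4.1) certifies infeasibility, because a feasible $\bar W$ would give
$$0\le\tilde X^k\bullet\bar S+\tilde S^k\bullet\bar X=-1+O(1/k).$$
If instead $r_k\to0$, then $\mathcal L(U^k,y^k,V^k)\to q$. So the certificate is produced whenever $q$ lies outside the closure of $\{\mathcal L(W):X,S\succeq0\}$. This includes every linear program that is primal or dual infeasible.

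## 5. Sharpness of the iteration bound

We regard a linear program in four variables as an SDP with four $1\times1$ blocks.

**THEOREM 5.1.** *Fix the parameters of Algorithm 3.1. There are a constant $c>0$ and a sequence of tolerances $\zeta$ tending to zero with the following property. For each of these $\zeta$ and all sufficiently large $\rho$, there are a linear program in four variables, a solution $\bar W$ and a starting point such that $\Gamma\le4\rho$, $r_0\le3\bar\varepsilon$, and*
$$r_k>\zeta\qquad\text{for all }k\le c\rho\zeta^{-2}.$$

*Proof.* Consider the linear program
$$\min\ -e_2x_2+\rho x_3\quad\text{subject to}\quad x_1-ax_2-x_3=-e_1,\quad x_2+x_4=\rho,\quad x\ge0,$$
where $e_2=e$, $e_1=\alpha e$, $\alpha:=\omega/32$ and $a=\varepsilon_*/\rho$. The numbers $e$ and $\varepsilon_*$ are chosen in Part 1. After elimination of $y$, the linear equations are
$$x_1=-e_1+ax_2+x_3,\quad s_2=-e_2-as_1+s_4,\quad s_3=\rho-s_1,\quad x_4=\rho-x_2. \tag{5.1}$$
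Start at the solution of (5.1) with $s_1=x_2=M\bar\varepsilon$ and $x_3=s_4=0$. All iterates then satisfy (5.1).

We first take $M$ large, then an integer $N$ large, and finally $\rho$ large. Constants implied by $\lesssim$ do not depend on $M$, $N$ or $\rho$.

Let $u_i,v_i,D_i$ be the quantities of §2 for block $i$, and put
$$g_i:=-R_i=u_i-x_i=v_i-s_i.$$
Then $\phi=\varepsilon^2+\sum_ig_i^2$. A step of length $t\in[0,1]$ gives
$$g_i^+=(1-t)g_i+\Delta_i,\qquad\varepsilon^+\ge(1-t)\varepsilon, \tag{5.2}$$
where $\Delta_i\ge0$ is given by (2.5). For large $\rho$ we have $\min\{x_i,s_i\}\le0$ at the starting point. So the $g_i$ are nonnegative there, and they remain so by (5.2); a sign argument of this kind is used in [1]. Each $g_i$ is convex, so $\phi$ is convex along each step. Consequently (3.1) holds for all $t\in[0,t_k]$.

*Part 1: full steps make $\varepsilon$ much smaller than the residual.* Use $(\varepsilon,s_1,x_2,x_3,s_4)$ as coordinates. As $\rho\to\infty$ and $a\to0$, the residual map converges in $C^1$ on compact subsets of $\{\varepsilon>0\}$. In the limit, $g_3=-x_3$ and $g_4=-s_4$. The limiting Jacobian is triangular after a permutation, and nonsingular. Newton steps for the limiting map keep $x_3=s_4=0$, $x_1=-e_1$ and $s_2=-e_2$.

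For any $e\ge0$, consider the sequence of full steps for the limiting map. If $x_2\ge M\varepsilon$, then $u_2\ge x_2$ and $D_2\ge2M$. By (2.4),
$$x_2^+=D_2\varepsilon^++D_2^2e_2\ge M\varepsilon^+.$$
The same argument applies to $s_1$. By (2.1), every member of the sequence therefore satisfies
$$e_i<g_i\le e_i+\frac{\varepsilon}{4M}\quad(i=1,2),\qquad D_1\le\frac1{2M}. \tag{5.3}$$

Fix $\kappa>0$ with $\gamma+3\kappa<\sqrt{1-2\omega}$, and let $M\ge\max\{5,1/\kappa\}$. The numbers $\varepsilon_j\in(0,\bar\varepsilon]$ depend continuously on $e$. By the intermediate value theorem, we can choose $e>0$ with $e=\kappa\min_{j\le N}\varepsilon_j$. For $j\le N$, (5.3) gives
$$r_j\le2\varepsilon_j,\qquad r_{j+1}\le\Big(1+\frac1{2M}\Big)\varepsilon_{j+1}+2e\le(\gamma+3\kappa)r_j.$$
So the first $N+1$ full steps satisfy (3.1) strictly. It follows that $e=\kappa\varepsilon_N$, that $e\to0$ as $N\to\infty$, and that
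$$\varepsilon_*:=\varepsilon_{N+1}\le4\gamma\varepsilon_N^2\lesssim e^2. \tag{5.4}$$

Put
$$\mu:=\varepsilon_*/M,\qquad\xi:=a\varepsilon_*=\varepsilon_*^2/\rho.$$
We take $\rho$ so large that $2ea+\xi\le\mu$. By continuity, for large $\rho$ the algorithm also takes $N+1$ full steps on the linear program, and $Z^{N+1}$ satisfies
$$0.95\varepsilon_*\le\varepsilon\le1.1\varepsilon_*,\quad e_i\le g_i\le e_i+\mu\ \ (i=1,2),\quad g_3,g_4\le\mu,\quad D_1<\tfrac13. \tag{5.5}$$
It also satisfies $\max\{x_2,s_1\}<\rho/2$. For large $N$ we have $\varepsilon_*\le e/M$. Hence, on the polygonal path through $Z^{N+1},Z^{N+2},\dots$,
$$\phi\le e_1^2+e^2+10e\mu\le4e^2. \tag{5.6}$$

*Part 2: the residual stays large while $x_2,s_1\le\rho/2$.* The first two equations in (5.1) can be written as
$$g_1-g_3=e_1+u_1-ax_2-u_3, \tag{5.7}$$
$$g_2-g_4=e+v_2+as_1-v_4. \tag{5.8}$$
Consider a point of the path with $x_2,s_1\le\rho/2$. There $v_3,u_4\ge\rho/2$, so $u_3,v_4\le\xi$ by (2.1). Also $s_1\ge-g_1\ge-2e$. From (5.8) and (5.6) we get, for large $N$,
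$$g_2\ge g_2-g_4\ge e-\mu,\qquad\phi-g_2^2\le e_1^2+12e\mu\le4\alpha^2e^2. \tag{5.9}$$
In particular, $\phi\ge e^2/2$ at such a point.

*Part 3: the path leaves this region slowly.* Let $N_1:=\lfloor\rho/(M\varepsilon_*)\rfloor$, so that $N_1\xi\le\mu$. Suppose that the path reaches $\max\{x_2,s_1\}=\rho/2$ within $N_1$ steps. Stop it at the first such point $Z^\dagger$, shortening the last step accordingly. The shortened step still satisfies (3.1). Let $\Theta$ be the sum of the step lengths of the stopped path.

By (3.1), (5.2) and (5.9), each step satisfies
$$g_2^2-(g_2^+)^2\ge2\omega t\phi-2t(\phi-g_2^2)\ge\omega te^2/2.$$
Thus $g_2-g_2^+\ge\omega te/8$. On the other hand, $g_4-g_4^+\le tg_4\le2\alpha te$. Hence
$$(g_2-g_4)-(g_2^+-g_4^+)\ge\omega te/16. \tag{5.10}$$
Summing and using (5.5) and (5.9), we obtain
$$e\Theta\lesssim\mu. \tag{5.11}$$
For large $N$ this gives $\Theta\le1/20$, so $0.9\varepsilon_*\le\varepsilon\le1.1\varepsilon_*$ on the stopped path.

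By (5.5) and (5.10), $g_2-g_4\le e+\mu$ at every vertex. Then (5.8) gives $as_1\le2\mu$, that is, $s_1\le2\rho/M<\rho/2$. Therefore $x_2^\dagger=\rho/2$.

We next estimate the terms of (5.7). From $g_1\ge(1-\Theta)e_1$, (5.9) and (5.11),
$$|g_1-e_1|\lesssim\mu. \tag{5.12}$$
Since $\rho/2\le v_3\le2\rho$, the number $D_3=\varepsilon/(2v_3)$ lies between two positive constant multiples of $\varepsilon_*/\rho$. So (2.5) gives $\Delta_3\lesssim\xi$ at each step, and hence $g_3\lesssim\mu+N_1\xi\lesssim\mu$. Now (5.7) yields $|u_1-ax_2|\lesssim\mu$. For large $M$, every vertex thus satisfies
$$|u_1/\varepsilon_*-x_2/\rho|\le1/16. \tag{5.13}$$
Consequently $D_1=2u_1/\varepsilon\le2$ at all vertices, and $D_1^\dagger\ge3/4$.

By (5.2), each step satisfies
$$\phi\ge\phi^+\ge(1-t)^2\phi+2(1-t)g_1\Delta_1.$$
Hence $\Delta_1\lesssim te$, and (2.5) gives
$$(D_1^+-D_1)^2\lesssim te/\varepsilon_*. \tag{5.14}$$
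By (5.11), the right side is $\lesssim1/M$. For large $M$, each step therefore changes $D_1$ by at most $1/6$. So some vertex $Z^\circ$ has $1/3\le D_1^\circ\le1/2$.

At this vertex, (5.13) gives $x_2^\circ\ge0.08\rho$. Therefore $v_2^\circ\lesssim\xi$, and also $v_1^\circ=\varepsilon^\circ/(2D_1^\circ)\lesssim\varepsilon_*$. Using $s_1=v_1-g_1$ and (5.12), we get $s_1^\circ-s_1^\dagger\lesssim\varepsilon_*$.

Sum (5.10) over the steps from $Z^\circ$ to $Z^\dagger$, and use (5.8). The result is
$$e\sum t\ \lesssim\ v_2^\circ+a(s_1^\circ-s_1^\dagger)+v_4^\dagger\ \lesssim\ \xi.$$
Over these same steps $D_1$ increases by at least $1/4$. By the Cauchy–Schwarz inequality and (5.14),
$$\frac1{16}\le N_1\sum(D_1^+-D_1)^2\lesssim\frac{N_1\xi}{\varepsilon_*}\le\frac1M.$$
This is impossible once $M$ exceeds a constant depending only on the parameters.

*Part 4: conclusion.* Fix such an $M$, and put $\zeta:=e/2$. By Parts 2 and 3, $r_k>\zeta$ for all $k\le\rho/(M\varepsilon_*)$. By (5.4), this range contains all $k\le c\rho\zeta^{-2}$ for a suitable $c>0$.

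For large $N$ we have $\varepsilon_*<e_1$, and then
$$\bar x=(0,\ \rho,\ e_1-\varepsilon_*,\ 0),\qquad\bar s=(\rho,\ 0,\ 0,\ e_2+\varepsilon_*)$$
is a solution. It satisfies $\|\bar x+\bar s\|\le2\rho$ and $(x^0)^T\bar s+(s^0)^T\bar x\le\rho(e_1+e_2)\le\rho$. So $\Gamma\le4\rho$. Since $r_0\le2\bar\varepsilon$ for the limiting map, $r_0\le3\bar\varepsilon$ for large $\rho$. □

## 6. The nonlinear SDCP

For a nonlinear map $F$, the method of [13] is Algorithm 3.1 applied to $E(\varepsilon,X)=(\varepsilon,R(\varepsilon,X,F(X)))$. The linearized pair $(\hat X,\hat S)$ no longer lies on the graph of $F$, and the proof of Lemma 3.3 breaks down. The following example, with two $1\times1$ blocks, shows that convergence can fail as well. We prescribe the iterates and then fit a function to them, as is done for instance in [2].

**THEOREM 6.1.** *Fix the parameters of the algorithm. There is a $C^\infty$ function $f:\mathbb R^2\to\mathbb R$ with positive definite Hessian everywhere such that:*

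(a) *the complementarity problem for $F=\nabla f$ is strictly feasible and has a unique solution, which is strictly complementary;*

(b) *from some starting point, $\|x^k\|\to\infty$ and $\phi(Z^k)\ge1$ for all $k$.*

*Proof.* Let $w(\psi):=(\cos(\pi/4+\psi),\sin(\pi/4+\psi))$ and $\vartheta:=\pi/12$. Define
$$f_0(x):=\Lambda\big(\sqrt{1+\|x\|^2}-\cos\vartheta\;w(0)^Tx\big).$$
Its Hessian is positive definite. Its gradient vanishes at $x^*=\cot\vartheta\;w(0)>0$ and is positive at $2x^*$.

We choose $\chi\in(0,1/64]$ small, then $\Lambda$ large, then $L$ large. The constants in $O(\cdot)$ below do not depend on $k$ or $L$. Put
$$\vartheta_k:=\vartheta+\chi2^{-k},\qquad x^k:=L4^kw((-1)^k\vartheta_k).$$
Let $t_k$ be the largest power of $\delta$ not exceeding $\chi^22^{-k}$. Set
$$\Delta x^k:=(x^{k+1}-x^k)/t_k,\qquad\varepsilon_0:=\bar\varepsilon,\qquad\varepsilon_{k+1}:=(1-t_k)\varepsilon_k+t_k\gamma.$$

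We first show that, for $F=\nabla f_0$, the line search along $(\gamma-\varepsilon_k,\Delta x^k)$ selects $t_k$. For $s\ge0$, the angle $\psi$ between $x^k+s(x^{k+1}-x^k)$ and $w(0)$ satisfies
$$|\tan\psi|=\frac{|5s-1|}{3s+1}\tan\vartheta+O(\chi)$$
uniformly in $s$. Note that $\frac53\tan\vartheta<1$. For small $\chi$, these points therefore lie in a fixed closed cone whose nonzero points are positive, and they have norm at least $L4^k/2$. Moreover, there is $\vartheta'>\vartheta+\chi$ such that $|\psi|\ge\vartheta'$ whenever $s\ge1/\delta$.

For $x=\|x\|w(\psi)$ in this cone and $0<\varepsilon\le\bar\varepsilon$, (2.1) gives $R=\nabla f_0(x)+O(1/\|x\|)$. Hence
$$\phi(\varepsilon,x)=\varepsilon^2+\Lambda^2p(\psi)+O(1/\|x\|),\qquad p(\psi):=1+\cos^2\vartheta-2\cos\vartheta\cos\psi.$$
Choose $\Lambda$ with $\Lambda\sin\vartheta\ge2$ and $\Lambda^2[p(\vartheta')-p(\vartheta+\chi)]>\bar\varepsilon^2+1$. For large $L$, we then have $1\le\phi(Z^k)\le8\Lambda^2$, so that $\tau_k=\gamma$. Also, every trial step longer than $t_k$ increases $\phi$. The step $t_k$ is accepted, because
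$$\phi(Z^k)-\phi(Z^{k+1})\ge\Lambda^2\chi2^{-k-2}-O(4^{-k}/L)\ge8\Lambda^2t_k.$$

It remains to make $\Delta x^k$ the Newton direction. By (2.4), this amounts to $JF(x^k)\Delta x^k=z^k$, where
$$z_i^k:=-F_i(x^k)+\gamma D_i^{-1}-D_i^{-2}(x_i^k+\Delta x_i^k).$$
Here $D_i^{-1}=O(4^{-k}/L)$ and $\Delta x^k=O(L8^k)$. So $z^k=-\nabla f_0(x^k)+O(1/L)$. Since
$$[4w(-\vartheta)-w(\vartheta)]^T[w(\vartheta)-\cos\vartheta\;w(0)]=-5\sin^2\vartheta<0,$$
we have $(z^k)^T\Delta x^k>0$ for all $k$, provided that $\chi$ is small and $L$ is large. Thus there are symmetric matrices $B_k\succ0$ with $B_k\Delta x^k=z^k$.

Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $\varrho_k\in(0,1)$ put
$$\varphi_k(x):=\varphi\big(\varrho_k\ln(\|x-x^k\|/\varrho_k)\big),\qquad\varphi_k(x^k):=1,$$
and define
$$f(x):=f_0(x)+\tfrac12\sum_k\varphi_k(x)\,(x-x^k)^T[B_k-\nabla^2f_0(x^k)](x-x^k).$$
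The $k$th term is supported in the ball of radius $\varrho_k$ about $x^k$. The trial points form a locally finite set. So the balls can be taken disjoint, avoiding $x^*$, $2x^*$ and all trial points other than their centers.

The cutoff functions satisfy
$$\|x-x^k\|\,\|\nabla\varphi_k\|+\|x-x^k\|^2\|\nabla^2\varphi_k\|=O(\varrho_k).$$
On the $k$th ball, $\nabla^2f$ therefore differs from $(1-\varphi_k)\nabla^2f_0(x^k)+\varphi_kB_k$ by a term that tends to zero uniformly as $\varrho_k\to0$. For small $\varrho_k$, the Hessian of $f$ is positive definite everywhere.

Finally, $\nabla f=\nabla f_0$ at $x^*$, at $2x^*$, and at all iterates and trial points, while $\nabla^2f(x^k)=B_k$. This proves (b). It also proves (a), where uniqueness follows from the strict monotonicity of $\nabla f$. □

## 7. Conclusions

On monotone linear problems, the squared smoothing Newton method controls an affine function of its iterates in addition to its merit function. This forces the residual to zero on every feasible problem, bounds the iterates under strict feasibility, and gives an iteration bound that is sharp for solvable problems. Regularization was suggested in [13] as a route to stronger global convergence. It is not needed for these conclusions, whereas the nonlinear monotone case requires a further hypothesis or a change of method.

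Three questions are left open. We do not know whether the term $\nu\zeta^{-3}$ in (3.6) is sharp. Theorem 5.1 uses a different problem for each tolerance, so it does not determine the slowest rate on a fixed SDP. Finally, for a weakly infeasible SDP, we have not determined whether the residual tends to zero or the certificate (4.1) appears.
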